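# A Short Proof of the Rehearsal-Scale Error Formulas in Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Bai and Yang state six formulas for the adaptation, memory and generalization errors of rehearsal in Gaussian linear regression. We derive all six from one identity, which holds on both sides of the interpolation threshold. Its proof uses a symmetry and a one-dimensional integral, and needs no Wishart theory. The formulas require a hypothesis that their statement omits: we prove them when the rehearsed samples act as fresh samples of the current task. We show that they are false when rehearsed samples keep their old labels. For stored samples we prove exact replacements, for any number of tasks and in both regimes.

## I. Introduction

A model trained on a sequence of tasks tends to lose what it learned first [1]. Rehearsal counters this by adding old examples to each new training set [2]. He, Bai and Yang [3] study how the size $s$ of the rehearsal set affects a linear model with $p$ parameters and $n$ new samples per task. Their main result, Theorems IV.1–IV.3 below, gives three expected errors in each of two regimes.

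Their formulas depend on $s$ only through $n+s$. They agree with the rehearsal-free formulas of Lin, Ju, Liang and Shroff [4] at sample size $n+s$. This raises two questions. How little is needed to prove them? Which rehearsal procedure do they describe? The contributions of this paper are as follows.

- We prove all six formulas, with their exact constants, for fresh rehearsal. The whole proof is Appendix A. It has one lemma and does not separate the regimes.
- We show that the formulas cannot be proved under the literal description in [3], where old samples are stored with their labels. The adaptation formula then fails for every $s\ge1$ and every number of tasks $T\ge2$.
- We prove the correct formulas for stored samples. In the overparameterized regime, this amounts to applying the same lemma in the orthogonal complement of the buffer.

## II. Related Work

Practical methods against forgetting include rehearsal [2] and regularization [5]. Much of the theory concerns linear models, where sequential training is a product of projections [6]. The single-task Gaussian risk is known in both regimes [7], [8]. Those papers also treat unused Gaussian features as extra noise, a device we borrow in Appendix C.

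The closest proof is that of Lin et al. [4]. It is our baseline, because the arXiv text of [3] does not include the appendices to which it refers. Lin et al. split each update into two projections and a noise term, and then iterate. They evaluate the noise term by a trace computation and the inverse-Wishart law, and they prove the underparameterized case separately.

We keep their decomposition and iteration. The simplification is that the second case and the Wishart law are both removed. Transposing the design makes the two noise terms the same quantity, which is read off from a dual basis. That last step is the negative second moment identity, found for example in Tao and Vu [9, Lemma A.4]. We prove it where it is used.

Several works analyze rehearsal with old labels. Banayeeanzade, Soltanolkotabi and Rostami [10] obtain the overparameterized case of our Lemma C.1. They also treat stored samples in that regime, and note that dependence between the iterate and the buffer produces many cross terms. We therefore claim no priority for an exact answer there; our contribution is a derivation without those terms. Deng et al. [11] avoid the dependence by redrawing the old samples. Mahdaviyeh et al. [12] use task null spaces to show that replay can increase forgetting. Yang et al. [13] give high-dimensional limits for least squares pooled over different tasks.

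## III. Preliminaries

**Data.** Fix $w_1^*,\dots,w_T^*\in\mathbb R^p$. A sample of task $t$ is a pair $(x,y)$ with $y=x^\top w_t^*+\epsilon$.

**Assumption III.1.** Each input has law $N(0,I_p)$. Each noise variable has mean zero and variance $\sigma^2$. The inputs and noise variables of distinct samples are all mutually independent.

This includes the Gaussian noise of [3].

**Estimator.** Start from $\hat w_0=0$. Among the minimizers of the squared loss on the training set of stage $t$, let $\hat w_t$ be the one nearest to $\hat w_{t-1}$. This definition covers both estimators of [3]. Put $m=n+s$, where $n\ge1$ and $s\ge0$. We distinguish two ways to form the training sets.

**Assumption III.2 (Fresh rehearsal).** Every stage $t\ge1$ uses $m$ new samples of task $t$.

**Assumption III.3 (Stored rehearsal).** Stage 1 uses $n$ samples of task 1. Each stage $t\ge2$ uses $n$ new samples of task $t$ and a buffer of $s$ distinct samples from the training set of stage $t-1$. The buffer indices are fixed in advance, and $1\le s\le n$.

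The formulas of [3] hold under Assumption III.2. Its verbal description corresponds to Assumption III.3, with $s/(t-1)$ samples kept from each earlier task.

**Evaluation metrics.** For fixed $v\in\mathbb R^p$, write $R_t(v)=\mathbb E\|\hat w_t-v\|^2$. The expected adaptation, memory and generalization errors are

$$
\mathbb E\mathcal A=R_T(w_T^*),\qquad
\mathbb E\mathcal M=\frac1{T-1}\sum_{i=1}^{T-1}\big[R_T(w_i^*)-R_i(w_i^*)\big],\qquad
\mathbb E\mathcal G=\frac1T\sum_{i=1}^TR_T(w_i^*).
$$

**Notation.** We write $A^+$ for the pseudoinverse of $A$, use the convention $0^0=1$, and set

$$
D_{kj}=\|w_k^*-w_j^*\|^2,\qquad
\lambda=1-\frac{\min(p,m)}p,\qquad
\tau=\frac{p\sigma^2}{|p-m|-1}.
\tag{1}
$$

## IV. Main Results

The first three theorems assume III.1, III.2 and $|p-m|\ge2$. In the overparameterized regime, $1-\lambda=(n+s)/p$ and $\tau=p\sigma^2/(p-n-s-1)$, so the displays below are Equations (5), (7) and (11) of [3]. In the underparameterized regime, $\lambda=0$ and they become its Equations (6), (8) and (12).

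**Theorem IV.1 (Adaptation error).**

$$
\mathbb E\mathcal A=\lambda^T\|w_T^*\|^2+(1-\lambda)\sum_{k=1}^T\lambda^{T-k}D_{kT}+(1-\lambda^T)\tau .
$$

*For $m\ge p+2$, this equals $p\sigma^2/(m-p-1)$.*

**Theorem IV.2 (Memory error).** *Let $T\ge2$ and $c_{kj}=\lambda^{T-k}-\lambda^{j-k}+\lambda^{T-j}$. Then*

$$
\mathbb E\mathcal M=\frac1{T-1}\sum_{k=1}^{T-1}\Big[(1-\lambda)\sum_{j=k+1}^Tc_{kj}D_{kj}+(\lambda^T-\lambda^k)\big(\|w_k^*\|^2-\tau\big)\Big].
$$

*For $m\ge p+2$, this equals $\frac1{T-1}\sum_{k<T}D_{kT}$.*

**Theorem IV.3 (Generalization error).**

$$
\mathbb E\mathcal G=\frac{1-\lambda}T\sum_{k,j=1}^T\lambda^{T-k}D_{kj}+\frac{\lambda^T}T\sum_{k=1}^T\|w_k^*\|^2+(1-\lambda^T)\tau .
$$

*For $m\ge p+2$, this equals $\frac1T\sum_kD_{kT}+p\sigma^2/(m-p-1)$.*

Appendix A proves the three theorems together.

**All three errors come from one moving average.** In both regimes and for every $v$,

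$$
R_t(v)=\lambda R_{t-1}(v)+(1-\lambda)\big(\|w_t^*-v\|^2+\tau\big).
\tag{2}
$$

*Remark (Threshold).* The restriction $|p-m|\ge2$ loses nothing. If $|p-m|\le1$ and $\sigma>0$, the proof shows that $R_t(v)=\infty$ for $t\ge1$. If $\sigma=0$, it gives the formulas for all $p$ and $m$, with $\tau=0$.

**The formulas fail when rehearsed samples keep their labels.** The next result applies whether the old samples are stored or redrawn, and whatever the size of the first training set.

**Proposition IV.4.** *Let $T\ge2$, $s\ge1$, $\sigma=0$, $w_1^*=\dots=w_{T-1}^*=0$ and $w_T^*=w\ne0$. Suppose that each stage uses only samples of tasks seen so far, and that stage $T$ uses $n$ samples of task $T$ and $s$ distinct samples of earlier tasks. Under Assumption III.1,*

$$\mathbb E\mathcal A>\lambda\|w\|^2,$$

*whereas the formula of Theorem IV.1 equals $\lambda\|w\|^2$.*

The proof is in Appendix B.

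To state the correct formulas, take a list $U=(u_1,\dots,u_k)$ of vectors in $\mathbb R^p$, with $|p-k|\ge2$. Define

$$
F_U(v)=\frac{\sum_i\|u_i-v\|^2}{\max(p,k)}+\gamma_k\sum_{i<j}\|u_i-u_j\|^2+\frac{\min(p,k)\,\sigma^2}{|p-k|-1},
$$

where

$$
\gamma_k=
\begin{cases}
\dfrac1{p(p-k-1)},&p\ge k+2,\\[2ex]
\dfrac{2kp-k^2+k-2}{k(k-1)(k+2)(k-p-1)},&k\ge p+2.
\end{cases}
$$

Let $U_t$ list the task vectors of the $s$ buffered samples at stage $t$, with multiplicity. Let $W_t$ be $U_t$ followed by $n$ copies of $w_t^*$.

**Theorem IV.5 (Stored rehearsal).** *Assume III.1 and III.3, and let $t\ge2$. If $p\ge m+2$, put $\alpha=n/(p-s)$ and $\kappa=n/(p-m-1)$. Then*

$$
R_t(v)=(1-\alpha)R_{t-1}(v)+\frac np\|w_t^*-v\|^2+\alpha F_{U_t}(v)+\kappa\big(\sigma^2+F_{U_t}(w_t^*)\big).
\tag{3}
$$

*If $m\ge p+2$, then $R_t(v)=F_{W_t}(v)$.*

The proof is in Appendix C. The initial value $R_1(v)$ is given by (2) with $m$ replaced by $n$, subject to the threshold remark. These values determine all three errors.

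**Stored rehearsal can harm adaptation even without noise.** In the example of Proposition IV.4 with $T=2$, Equation (3) gives

$$
\mathbb E\mathcal A=\Big(1-\frac np+\frac{ns}{p(p-n-s-1)}\Big)\|w\|^2 ,
$$

which increases with $s$. The qualitative warning of [3] about adaptation therefore survives the correction.

## V. Validation on Exact Examples

Take $T=2$, $\sigma=0$, $w_1^*=0$ and $w_2^*=w$ with $\|w\|=1$. The table lists $(\mathbb E\mathcal A,\mathbb E\mathcal M,\mathbb E\mathcal G)$. It shows that each of the six formulas changes when samples are stored.

| $(p,n,s)$ | Theorems IV.1–IV.3 | Theorem IV.5 |
|---|---|---|
| $(5,1,1)$ | $(3/5,\ 2/5,\ 1/2)$ | $(9/10,\ 3/10,\ 3/5)$ |
| $(1,3,3)$ | $(0,\ 1,\ 1/2)$ | $(5/16,\ 5/16,\ 5/16)$ |

The last column can be checked directly. In the first row, $\hat w_2=(x^\top w)h/\|h\|^2$, where $h$ is the component of the new input $x$ orthogonal to the stored input. This gives $\mathbb E\hat w_2=w/5$ and $\mathbb E\|\hat w_2\|^2=\frac45\cdot\frac14+\frac15\cdot\frac12=\frac3{10}$.

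In the second row, $\hat w_2=\theta w$ with $\theta\sim\mathrm{Beta}(3/2,3/2)$, and $\mathbb E\theta^2=\mathbb E(1-\theta)^2=5/16$.

## VI. Conclusion

The six formulas of [3] follow from the moving average (2), which has one elementary proof for both regimes. They describe fresh samples of the current task. For stored samples with their original labels they are false, and Theorem IV.5 replaces them.

## Appendix A. Proof of Theorems IV.1–IV.3

**Lemma A.1.** *Let $X\in\mathbb R^{p\times m}$ have independent $N(0,1)$ entries, with $|p-m|\ge2$. Let $\epsilon$ be independent of $X$, with mean zero and covariance $\sigma^2I_m$. Fix $a,u,v\in\mathbb R^p$ and put $y=X^\top u+\epsilon$. The minimizer $\hat w$ of $\|X^\top w-y\|^2$ nearest to $a$ satisfies*

$$
\mathbb E\|\hat w-v\|^2=\lambda\|a-v\|^2+(1-\lambda)\big(\|u-v\|^2+\tau\big).
$$

*Proof.* Subtracting $v$ from $a$ and $u$ subtracts it from $\hat w$, so assume $v=0$. Almost surely $X$ has rank $r=\min(p,m)$. Let $P$ be the orthogonal projection onto its column space. The minimizers form the affine space $(X^\top)^+y+\ker P$, so

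$$\hat w=(I-P)a+Pu+(X^\top)^+\epsilon .$$

The first two terms are orthogonal, and the third is centered given $X$. Hence

$$
\mathbb E\|\hat w\|^2=a^\top(I-\mathbb EP)a+u^\top(\mathbb EP)u+\sigma^2\,\mathbb E\|X^+\|_F^2 .
$$

By symmetry, $\mathbb EP$ commutes with every orthogonal matrix. Its trace is $r$, so $\mathbb EP=(r/p)I=(1-\lambda)I$.

Transposing $X$ does not change $\|X^+\|_F$. To compute this norm, we may thus assume that $X$ has $r$ columns, each of length $\max(p,m)$. Let $h_j$ be the component of column $j$ orthogonal to the other columns. The rows of $X^+$ lie in the column space, and $X^+X=I$. Row $j$ is therefore $h_j^\top/\|h_j\|^2$.

Given the other columns, $h_j$ is a standard Gaussian vector in dimension $q=|p-m|+1$. Thus

$$
\mathbb E\|h_j\|^{-2}=\int_0^\infty\mathbb E e^{-z\|h_j\|^2}\,dz=\int_0^\infty(1+2z)^{-q/2}\,dz=\frac1{q-2}.
\tag{4}
$$

(The integral diverges for $q\le2$.) The noise term is $r\sigma^2/(q-2)=(1-\lambda)\tau$. ∎

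*Proof of the theorems.* Condition on the earlier stages and apply the lemma with $a=\hat w_{t-1}$ and $u=w_t^*$. This gives (2). Since $R_0(v)=\|v\|^2$,

$$
R_t(v)=\tau+\lambda^t\big(\|v\|^2-\tau\big)+(1-\lambda)\sum_{k=1}^t\lambda^{t-k}\|w_k^*-v\|^2 .
\tag{5}
$$

Take $t=T$. Setting $v=w_T^*$ gives Theorem IV.1, and averaging over $v=w_1^*,\dots,w_T^*$ gives Theorem IV.3.

For Theorem IV.2, sum $R_T(w_i^*)-R_i(w_i^*)$ over $1\le i\le T$; the added term $i=T$ is zero. The first two terms of (5) contribute $\sum_i(\lambda^T-\lambda^i)(\|w_i^*\|^2-\tau)$. For $k<j$, the distance $D_{kj}$ occurs in $R_T(w_j^*)$, in $-R_j(w_j^*)$ and in $R_T(w_k^*)$. Its coefficient is therefore $(1-\lambda)c_{kj}$. ∎

## Appendix B. Proof of Proposition IV.4

Substituting the example in (5) gives $\lambda\|w\|^2$.

For the actual learner, all labels before stage $T$ vanish, so $\hat w_{T-1}=0$. Let $P$ project onto the span of the $m$ inputs of stage $T$. Then $\hat w_T$ lies in that span, and

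$$\|\hat w_T-w\|^2=\|(I-P)w\|^2+\|\hat w_T-Pw\|^2 .$$

The first term has mean $\lambda\|w\|^2$.

Let $X$ and $Z$ hold the new and rehearsed inputs. The loss is $b\mapsto\|X^\top(b-w)\|^2+\|Z^\top b\|^2$. Its derivative at $Pw$ in the direction $w$ is $2\|Z^\top w\|^2$, which is almost surely positive. So $Pw$ is not a minimizer, and the second term is almost surely positive. ∎

## Appendix C. Proof of Theorem IV.5

**Lemma C.1.** *Take $k\ge1$ samples $y_i=x_i^\top u_i+\epsilon_i$ satisfying Assumption III.1, with $|p-k|\ge2$. Let $P$ project onto the span of their inputs. For any least-squares minimizer $w$, however chosen, and any fixed $v$,*

$$\mathbb E\|P(w-v)\|^2=F_U(v),\qquad U=(u_1,\dots,u_k).$$

*Proof.* Translate so that $v=0$. Put $X=[x_1,\dots,x_k]$, $G=X^\top X$, $r=\min(p,k)$ and $\ell=\max(p,k)$. Every minimizer has $Pw=(X^\top)^+y$, so $\|Pw\|^2=y^\top G^+y$. Appendix A shows that

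$$\nu:=\mathbb E\operatorname{tr}G^+=\mathbb E\|X^+\|_F^2=\frac r{\ell-r-1}.$$

The variable $H=\operatorname{tr}G\cdot\operatorname{tr}G^+$ depends only on $X/\|X\|_F$. It is therefore independent of $\operatorname{tr}G=\|X\|_F^2$. Applying (4) in dimension $kp\ge3$ gives $\mathbb EH=(kp-2)\nu$. Since $\|x_i\|\|x_j\||G^+_{ij}|\le H$, the expectations below are finite.

Replace $X$ by $OX$, where $O$ is an independent uniform orthogonal matrix. This preserves $G$ and the law of $X$. By symmetry and a trace, the average of $Ox_ix_j^\top O^\top$ over $O$ is $(G_{ij}/p)I$. Hence

$$
\mathbb E\,y^\top G^+y=\sum_{i,j}C_{ij}\langle u_i,u_j\rangle+\nu\sigma^2,\qquad C_{ij}=\frac1p\,\mathbb E\big[G_{ij}G^+_{ij}\big].
$$

The entries of $C$ sum to $\mathbb E\operatorname{tr}(GG^+)/p=r/p$. By exchangeability, each row sums to $r/(kp)=1/\ell$, and the off-diagonal entries have a common value $-\gamma$. Therefore

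$$
\sum_{i,j}C_{ij}\langle u_i,u_j\rangle=\frac1\ell\sum_i\|u_i\|^2+\gamma\sum_{i<j}\|u_i-u_j\|^2,\qquad (k-1)\gamma=C_{11}-\frac1\ell .
$$

This finishes the case $k=1$. For $k\ge2$ it remains to find $C_{11}$.

Let $g\sim N(0,I_k)$ be independent of $X$, and compute $\mathbb E[(g^\top Gg)(g^\top G^+g)]$ in two ways. Conditioning on $G$ and diagonalizing it gives $\mathbb EH+2r$. Conditioning on $g$ and rotating it to the first axis gives $\mathbb E\|g\|^4\,pC_{11}=k(k+2)pC_{11}$, because the law of $G$ is invariant under orthogonal conjugation. Thus

$$
C_{11}=\frac{(kp-2)\nu+2r}{pk(k+2)}=
\begin{cases}
\dfrac{p-2}{p(p-k-1)},&p\ge k+2,\\[2ex]
\dfrac{(k-2)(p+2)}{k(k+2)(k-p-1)},&k\ge p+2.
\end{cases}
$$

Subtracting $1/\ell$ and dividing by $k-1$ gives $\gamma=\gamma_k$. ∎

*Proof of Theorem IV.5.* If $m\ge p+2$, apply Lemma C.1 to the training set of stage $t$, for which $P=I$.

Now let $p\ge m+2$, and condition on the earlier stages. Let $P$ project onto the span of the $s$ buffered inputs, and put $Q=I-P$. Both $\hat w_{t-1}$ and $\hat w_t$ interpolate the buffer, so $P\hat w_t=P\hat w_{t-1}$.

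Write $X$ and $\epsilon$ for the $n$ new inputs and their noise. Then $Q\hat w_t$ is the point $b$ in the range of $Q$ nearest to $Q\hat w_{t-1}$ that satisfies

$$
(QX)^\top b=(QX)^\top Qw_t^*+\epsilon',\qquad \epsilon'=\epsilon+(PX)^\top(w_t^*-\hat w_{t-1}).
$$

The Gaussian matrices $QX$ and $PX$ are independent. So $\epsilon'$ is independent of $QX$, with mean zero and covariance $(\sigma^2+\|P(\hat w_{t-1}-w_t^*)\|^2)I_n$. Lemma A.1, in dimension $p-s$ with $n$ samples, gives

$$
\begin{aligned}
\mathbb E\big[\|Q(\hat w_t-v)\|^2\mid\text{past}\big]
={}&(1-\alpha)\|Q(\hat w_{t-1}-v)\|^2+\alpha\|Q(w_t^*-v)\|^2\\
&+\kappa\big(\sigma^2+\|P(\hat w_{t-1}-w_t^*)\|^2\big).
\end{aligned}
$$

Add $\|P(\hat w_t-v)\|^2=\|P(\hat w_{t-1}-v)\|^2$ and take expectations. Since $\alpha\,\mathbb EQ=(n/p)I$,

$$
\begin{aligned}
R_t(v)={}&(1-\alpha)R_{t-1}(v)+\frac np\|w_t^*-v\|^2+\alpha\,\mathbb E\|P(\hat w_{t-1}-v)\|^2\\
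&+\kappa\big(\sigma^2+\mathbb E\|P(\hat w_{t-1}-w_t^*)\|^2\big).
\end{aligned}
$$

Finally, $\hat w_{t-1}$ is a least-squares minimizer for the buffer alone. By Lemma C.1, the two remaining expectations are $F_{U_t}(v)$ and $F_{U_t}(w_t^*)$. This proves (3). ∎
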